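\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bG}{\mathbf G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\fc}{\mathfrak c}
\newcommand{\de}{\mathrm d}
\newcommand{\oP}{o_{\mathbb P}(1)}

\title{The Shape of the Near-Ground States of Spherical Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We describe the set of \emph{all} near-ground states of a spherical spin glass with no external field and a polynomial mixture of degree at least $3$. As the energy deficit per spin tends to zero after $N\to\infty$, this entire set becomes ultrametric (up to sign for even models), with overlaps in the contact set $T$ of the zero-temperature Parisi formula. It splits into separated clusters determined by the top component of $T$. Once the energy level is lowered by an arbitrarily small extensive amount, each cluster becomes connected, and its homotopy vanishes up to a dimension proportional to $N$. Hence a connected ``marginal manifold'' of macroscopic diameter exists exactly when $1$ is not isolated in $T$. In contrast, the points within $O(1)$ of the maximum total energy have only microscopic components, even under full replica symmetry breaking. The proofs combine log-concavity of the conditioned disorder with a deterministic inequality for the Parisi minimizer.
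\end{abstract}

\section{Introduction}

A near-global maximum of a spherical spin glass may lie in an isolated well or on a nearly flat ridge. Sellke \cite{Sel24} showed that the Parisi order parameter decides which of these the Hessian sees. For even models that are not marginally stable, he deduced that deep level sets are unions of small separated wells. In the marginal case the Hessian leaves room for the connected manifold of near-maxima expected in physics. But a Hessian cannot tell whether this manifold is present, how far it extends, or what shape it has. We answer these questions.

We work on the unit sphere $\cS\subset\R^N$ and measure energy per spin. Throughout, the mixture
\[
\xi(q)=\sum_{p\ge2}\gamma_p^2q^p\quad\text{is a polynomial of degree at least }3 .
\]
In particular there is no external field. We assume neither evenness nor genericity. Given tensors $\bG=(\bG^{(p)})_p$ with i.i.d.\ standard Gaussian entries, define on $\R^N$
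\[
H(x)=N^{-1/2}\sum_p\gamma_p\langle\bG^{(p)},x^{\otimes p}\rangle,\qquad \E H(x)H(y)=\xi(x\cdot y)/N .
\]
The usual extensive Hamiltonian is $NH$, and $x\cdot y$ is the overlap.

We will need the Parisi formula on spheres of several radii. Call a function $v$ on a compact interval \emph{admissible} if it is continuous, positive, non-increasing and concave. For $\Delta>0$ and a polynomial $\chi$ with non-negative coefficients and $\chi(0)=0$, put
\[
\cQ_\chi(v)=\frac12\Big(\chi'(0)v(0)+\int_0^\Delta\Big(\chi''(s)v(s)+\frac1{v(s)}\Big)\de s\Big).
\]

\begin{proposition}[\cite{CS17}]\label{prop:parisi}
The maximum over $|z|^2=\Delta$ of a centered Gaussian field on $\R^N$ with covariance $\chi(z\cdot z')/N$ converges, in probability and in mean, to the infimum of $\cQ_\chi(v)$ over admissible $v$. For non-linear $\chi$ the minimizer is unique. With
\[
g(s)=\int_s^\Delta\Big(\chi'(q)-\int_0^qv^{-2}\Big)\de q,
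\]
it is characterized by three conditions: $g\ge0$, $g'(\Delta)=0$, and $g=0$ on the support of the measure with distribution function $-v'$.
\end{proposition}

From now on $w$ and $g$ belong to $\chi=\xi$ and $\Delta=1$; the function $w$ is called $\hat\zeta$ in \cite{Sel24}. Define
\[
T=\{g=0\},\qquad E(q)=\frac12\int_0^q\Big(\xi''w+\frac1w\Big),\qquad \GS=E(1),\qquad A_\delta=\{x\in\cS:H(x)\ge\GS-\delta\}.
\]
The \emph{contact set} $T$ is a finite union of points and closed intervals \cite{JT17,JT18}; see \cite[Proposition 1.13]{Sel24}. It contains $0$ and $1$. For $q\in T$, the number $E(q)$ is the limiting maximum of $H$ on the sphere $|x|^2=q$ (Lemma~\ref{lem:minimizer}).

\subsection{Main Results}

Let $T^\pm=T\cup(-T)$ if $\xi$ is even, and $T^\pm=T$ otherwise. Write $[q]_s=\max(-s,\min(q,s))$. In statements holding with probability $1-e^{-cN}$, the constant $c>0$ depends on $\xi$ and the stated tolerances, and $N$ is large.

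Our first result says that every near-ground state has a line of ancestors inside the ball, and that these lines fit together into a tree.

\begin{theorem}\label{thm:tree}
For every $\eps>0$ there is $\delta>0$ such that, with probability $1-e^{-cN}$, there are points $m_s(x)$ in the closed unit ball, indexed by $x\in A_\delta$ and $s\in T$, with $m_1(x)=x$ and the following properties. For all $x,y\in A_\delta$ and $s,t\in T$:
\begin{enumerate}
\item[(a)] $\operatorname{dist}(x\cdot y,T^\pm)\le\eps$;
\item[(b)] $\big|m_s(x)\cdot m_t(y)-[x\cdot y]_{\min(s,t)}\big|\le\eps$;
\item[(c)] $H(m_s(x))\ge E(s)-\eps$;
\item[(d)] some $x'\in A_\eps$ satisfies $|x\cdot x'-s|\le\eps$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:ultra}
For every $\eps>0$ there is $\delta>0$ such that, with probability $1-e^{-cN}$, every triple $x,y,z\in A_\delta$ satisfies
\[
|y\cdot z|\ge\min(|x\cdot y|,|x\cdot z|)-\eps .
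\]
\end{corollary}

The assumption $\deg\xi\ge3$ is needed here, since for $\xi(q)=q^2$ the set $A_\delta$ contains a great circle.

An exactly ultrametric space is totally disconnected. The set $A_\delta$ can nevertheless be highly connected. Let $[q_*,1]$ be the component of $T$ containing $1$, so that $q_*=1$ when $1$ is isolated. If $q_*>0$, let $\bar q$ be the midpoint of the gap of $T$ just below $q_*$, and write $x\sim y$ when $x\cdot y>\bar q$. If $q_*=0$, let $x\sim y$ for all $x,y$.

\begin{theorem}\label{thm:topology}
For every $\eps>0$ there are $\delta,c>0$ such that the following hold with probability $1-e^{-cN}$.
\begin{enumerate}
\item[(a)] The relation $\sim$ is an equivalence relation on $A_\delta$. Its classes, called \emph{clusters}, are separated by a positive distance depending only on $\xi$.
\item[(b)] Let $K$ be a finite simplicial complex of dimension at most $cN$. Every continuous map from $K$ into one cluster of $A_\delta$ is homotopic to a constant within $A_\eps$. In particular, any two points of a cluster are joined by a path in $A_\eps$.
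\end{enumerate}
\end{theorem}

If $(\xi'')^{-1/2}$ is concave, as for $\xi(q)=q^2+q^4/20$, then $T=[0,1]$ and all near-ground states form one cluster. Pure models have $q_*=1$. Examples with $0<q_*<1$ are obtained by rescaling the models of \cite{AZ22} whose contact set has an interval away from $0$.

\begin{corollary}\label{cor:diameter}
Let $d_*=2$ if $\xi$ is even and $q_*=0$, and let $d_*=\sqrt{2(1-q_*)}$ otherwise. For every $\eps>0$ and all sufficiently small $\delta>0$, the following holds with probability $1-e^{-cN}$. Every component of $A_\delta$ has diameter at most $d_*+\eps$, and the component of a global maximizer has diameter at least $d_*-\eps$.
\end{corollary}

So a connected set of near-maxima of macroscopic size exists if and only if $1$ is not isolated in $T$. A marginal Hessian is not enough: by \cite[Remark 1.16]{Sel24} there are marginally stable models with $q_*=1$.

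Sellke also records a suggestion from \cite[Section 9]{CK94} that, under full replica symmetry breaking (RSB), a total energy window of order one might already contain macroscopic components. For our models, with the window measured from the actual maximum, this never happens.

\begin{corollary}\label{cor:order-one}
For every fixed $L>0$, the largest diameter of a connected component of $\{x\in\cS:NH(x)\ge N\max_{\cS}H-L\}$ tends to $0$ in probability.
\end{corollary}

We pass from one near-ground state to all of them by the following principle. Write $\|h\|_\infty$ for the supremum of $|h|$ on the unit ball. An \emph{observable} is a real function $F(h,x)$ of a polynomial $h$ and a point $x\in\cS$ such that
\[
F(h\circ O^{-1},Ox)=F(h,x)\quad\text{for all }O\in O(N),\qquad |F(h,x)-F(h',x)|\le\|h-h'\|_\infty .
\]

\begin{proposition}\label{prop:alike}
For every $\eps>0$ there are $\delta,c>0$ with the following property. For large $N$ and every observable $F$, there is a deterministic number $f$ such that, with probability $1-e^{-cN}$, we have $|F(H,x)-f|\le\eps$ for all $x\in A_\delta$.
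\end{proposition}

A footnote in \cite[Section 1.2]{Sel24} offers the heuristic that $A_\delta$ is too small for exponentially rare behavior to occur inside it. Proposition~\ref{prop:alike} is a rigorous version of that heuristic.

\subsection{Connections to Ultrametricity}

Panchenko \cite{Pan13} proved that Gibbs samples of generic models are asymptotically ultrametric; see \cite{Jag17,CSl21} for the resulting decompositions at finite $N$. These results discard a set of vanishing Gibbs mass. They therefore do not constrain all of $A_\delta$, and a path may run entirely through the discarded set. An extensive cost for violating ultrametricity was predicted for the Sherrington--Kirkpatrick model in \cite{FPV92}. Panchenko and Talagrand \cite{PT07} examined how far interpolation bounds go toward such statements in pure spherical models, and found that the quadratic model is exceptional. Corollary~\ref{cor:ultra} gives an extensive cost at zero temperature for all the mixtures considered here.

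Subag \cite{Sub24} and Huang and Sellke \cite{HS23} constructed ultrametric trees of near-optimal points. We use their construction, and (c) and (d) of Theorem~\ref{thm:tree} extend it from some near-ground states to all. The main new assertion is (b), which says that no other arrangement occurs. For even $\xi$, restrictions on pairs as in (a) follow from two-replica interpolation bounds \cite{AC18}; see also \cite[Remark 1.17]{Sel24}.

The closest work on the landscape around a given point is by Dembo and Subag \cite{DS24}. They describe it by Gaussian conditioning at a typical Gibbs sample, for generic models satisfying a finite-RSB condition. Our bound on the energy at prescribed overlaps with the ancestors is of the same Franz--Parisi type. Its one-step case is close to the typicality estimates in \cite[Section 3]{HS23}.

\subsection{On Marginal Manifolds}

The picture of a connected manifold of marginal states comes from the theory of aging \cite{CK94}. Kent-Dobias \cite{KD23} argued from replica calculations that marginal states in mixed models can be isolated from one another. Rigorous descriptions of the components of $A_\delta$ were available in non-marginal cases \cite{BSZ20,Sel24}. For the Ising Sherrington--Kirkpatrick model at positive temperature, the preprints \cite{OAI26} report stretched-exponential upper and lower bounds on mixing from a typical equilibrium state. Those bounds are in the same spirit as Corollaries~\ref{cor:diameter} and~\ref{cor:order-one}. Our results give no rates, but they cover every near-ground state and determine the higher connectivity.

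\subsection{Proof Ideas}

Given a Gibbs sample, the disorder has a strongly log-concave law, because the log-partition function is convex. This observation is used in several recent works, for example \cite{BM26,EA26}. It makes any observable concentrate exponentially at a sample. A small perturbation of $H$ moves the sample to any prescribed near-ground state at an arbitrarily small exponential cost, and Proposition~\ref{prop:alike} follows.

It then suffices to understand one near-ground state. We build it from the origin in orthogonal steps, in a way that preserves log-concavity. Harg\'e's inequality bounds the conditioned landscape by a Gaussian one. This bound is tight at each step, so its first variation identifies $H$ on the span of the steps. The result is an explicit upper bound on $H(y)$ in terms of the overlaps of $y$ with the ancestors. Section~\ref{sec:rigidity} shows that the bound falls strictly below the ground state energy unless these overlaps are those of a tree.

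By Theorem~\ref{thm:tree}(b), ancestors depend almost continuously on the point. Sliding back along them contracts a cluster inside the ball. A version of Subag's Hessian ascent \cite{Sub21} for families then pushes the contraction out to the sphere.

\subsection{Technical Preliminaries}

We write $C$ for constants independent of $N$, and $\oP$ for terms tending to zero in probability. Call $H$ \emph{regular} if $\|\nabla^kH(x)\|_{\rm op}\le C$ for $0\le k\le3$ and $|x|\le2$. For a suitable $C=C(\xi)$ this has probability $1-e^{-cN}$ \cite[Proposition 2.12]{HS23}. Also $\E\|H\|_\infty\le C$. If $H$ is regular and $x$ is within $o(1)$ of maximizing $H$ on its sphere, then Taylor expansion shows that the tangential gradient at $x$ is $o(1)$.

A \emph{sample} of a function $h$ on a sphere is a point drawn with density proportional to $\exp(N^{3/2}h)$ with respect to the uniform measure. A cap of fixed radius has measure $e^{-O(N)}$. Hence, uniformly over $C$-Lipschitz $h$, a sample has value $\max h-\oP$.

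\begin{lemma}\label{lem:logconcave}
Let $\mu$ be a probability measure with log-concave density with respect to the standard Gaussian measure $\gamma$, and let $\bar\bG$ be its mean.
\begin{enumerate}
\item[(a)] If $\Phi$ is $L$-Lipschitz, then $\mu(|\Phi-\E_\mu\Phi|\ge t)\le2e^{-t^2/(2L^2)}$.
\item[(b)] If $\Phi$ is convex, then $\E_\mu\Phi(\bG-\bar\bG)\le\E_\gamma\Phi(\bG)$.
\item[(c)] $|\bar\bG|^2\le2\,\E_\mu\log\frac{\de\mu}{\de\gamma}$.
\end{enumerate}
\end{lemma}

Parts (a) and (c) are standard \cite{Led01}, and (b) is Harg\'e's inequality \cite{Har04}.

\begin{lemma}[{\cite[Lemma 1.3]{Sub21}}]\label{lem:hessian}
For every $\eps>0$ there is $\alpha>0$ such that, with probability $1-e^{-cN}$, for all $|m|\le2$ the matrix $\nabla^2H(m)$ has at least $\alpha N$ eigenvalues above $2\sqrt{\xi''(|m|^2)}-\eps$.
\end{lemma}

\subsection{Properties of the Parisi Minimizer}

A \emph{full block} is a non-degenerate component of $T$. A \emph{gap block} is the closure of a component of $[0,1]\setminus T$. These finitely many blocks tile $[0,1]$.

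\begin{lemma}\label{lem:minimizer}
\begin{enumerate}
\item[(a)] We have $0,1\in T$ and $g'=0$ on $T$. The function $w$ is Lipschitz and strictly decreasing.
\item[(b)] On a full block, $w=(\xi'')^{-1/2}$. On a gap block $[s_0,s_1]$, $w$ is affine and $\xi'(s_1)-\xi'(s_0)=\frac{s_1-s_0}{w(s_0)w(s_1)}$. For $q\in T$ we have $E(q)=\int_0^qw\xi''$.
\item[(c)] For $q<q'$ in $T$, the model $\chi(u)=\xi(q+u)-\xi(q)-\xi'(q)u$ with $\Delta=q'-q$ has minimizer $w(q+\cdot)$ and value $E(q')-E(q)$. Its contact set contains $0$.
\item[(d)] If $\xi$ is a monomial, then $T=\{0,1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $g'(0)=g'(1)=0$, and interior points of $T$ are minima of $g$. So $g'=0$ on $T$. Note that $g''=w^{-2}-\xi''$. Suppose $w$ is constant on a maximal interval $[0,q]$ with $q>0$. Then $q\in T$, and $g'$ is strictly concave on $[0,q]$ and vanishes at both ends. This gives $g(0)<g(q)=0$, which is impossible. Hence $w$ is strictly decreasing, and $0$ lies in the support of the measure in Proposition~\ref{prop:parisi}. Thus $0\in T$.

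On a full block $g''=0$. On a gap block $w'$ is constant and $\int g''=0$. This gives the first two claims of (b), and shows that $w$ is Lipschitz. Integration by parts gives $\int wg''=0$ on each block, which is the last claim of (b).

For (c), the function associated with $\chi$ and $w(q+\cdot)$ is $g(q+\cdot)$, so the optimality conditions hold. For (d), $g''$ vanishes only where the concave function $w$ meets the strictly convex function $(\xi'')^{-1/2}$, hence at most twice. By Rolle's theorem, a third point of $T$ would force four zeros.
\end{proof}

\section{Proof of the Tree Structure}

\subsection{All Near-Ground States Look Alike}

\begin{proof}[Proof of Proposition~\ref{prop:alike}]
Let $\sigma$ be a sample of $H$ on $\cS$. By rotation invariance $\sigma$ is uniform. Given $\sigma$, the disorder has density $\exp(N^{3/2}H(\sigma))/Z(\bG)$ with respect to $\gamma$, and $\log Z$ is convex. The number $f=\E[F(H,\sigma)\mid\sigma]$ is deterministic by invariance. Since $F$ is $\sqrt{\xi(1)/N}$-Lipschitz in $\bG$, Lemma~\ref{lem:logconcave}(a) gives
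\begin{equation}\label{eq:sample}
\P\big(|F(H,\sigma)-f|>\eps/2\big)\le2e^{-2c_1N},\qquad c_1=\frac{\eps^2}{16\,\xi(1)} .
\end{equation}

Let $H'$ be an independent copy of $H$, and let $t\in(0,1)$. With probability $1-e^{-cN}$, the field $\sqrt{1-t}\,H+\sqrt t\,H'$ is at most $\GS+t$ on $\cS$. As in \cite{CDD13}, this implies
\begin{equation}\label{eq:width}
\sup_{A_t}H'\le(\GS+2)\sqrt t .
\end{equation}

Fix $a\in(0,1]$ with $a^2\xi(1)\le c_1$. Take $\eta$ small and $\delta=\eta^2$. Let $\mathcal E$ be the event that $H$ and $H'$ are regular, $\max_{\cS}H\le\GS+\delta$, and \eqref{eq:width} holds with $t=C_1\eta$, where $C_1=C_1(\xi)$ is large. Outside an event of exponentially small probability, $\P(\mathcal E\mid H)\ge3/4$.

Fix such an $H$, and suppose some $x\in A_\delta$ has $|F(H,x)-f|>\eps$. Let $\sigma$ now be a sample of
\[
\tilde H(y)=\sqrt{1-\eta^2}\,H(y)+\eta\big(H'(y)+a\,\xi(x\cdot y)\big).
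\]
With conditional probability at least $1/2$, the event $\mathcal E$ holds, $|H'(x)|\le\eta$, and $\tilde H(\sigma)\ge\tilde H(x)-\eta^2$. In this case $\|\tilde H-H\|_\infty\le C\eta$, so $\sigma\in A_{C_1\eta}$. Comparing $\tilde H(\sigma)$ with $\tilde H(x)$ and using \eqref{eq:width}, we get
\[
a\big(\xi(1)-\xi(x\cdot\sigma)\big)\le C\sqrt\eta .
\]
For small $\eta$, the point $\sigma$ is therefore as close as we wish to $x$, or possibly to $-x$ if $\xi$ is even. Invariance and regularity make $F(H,\cdot)$ $C$-Lipschitz, and also make it even if $\xi$ is even. Hence $|F(\tilde H,\sigma)-f|>\eps/2$.

Adding $a\,\xi(x\cdot y)$ to $H'(y)$ shifts its disorder by a vector of squared length $a^2\xi(1)N\le c_1N$. By Cauchy--Schwarz, the same deviation has conditional probability at least $\frac14e^{-c_1N}$ for the unshifted field $\sqrt{1-\eta^2}H+\eta H'$ and its sample. That field has the law of $H$. By \eqref{eq:sample}, the set of such $H$ has probability at most $8e^{-c_1N}$.
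\end{proof}

\subsection{A Reference Chain}

The next lemma is the extension step of \cite{Sub24,HS23}.

\begin{lemma}\label{lem:extend}
Fix $q<q'$ in $T$, an integer $D$, and $\eps>0$. With probability $1-e^{-cN}$, for every $m$ with $|m|^2=q$ and every subspace $V\ni m$ of dimension at most $D$, there is $z\perp V$ with
\[
|z|^2=q'-q,\qquad H(m+z)-H(m)\ge E(q')-E(q)-\eps .
\]
\end{lemma}

\begin{proof}
Let $Y(m)$ be the maximum of $\frac1k\sum_{i\le k}(H(m+z_i)-H(m))$ over pairwise orthogonal $z_i\perp m$ with $|z_i|^2=q'-q$. For fixed $m$, the field $H(m+z)-H(m)$ on $m^\perp$ is the model of Lemma~\ref{lem:minimizer}(c) plus an independent linear term. By \cite[Corollary 1.7]{HS23}, a model whose contact set contains $0$ has, with high probability, any fixed number of approximately orthogonal approximate ground states. Orthogonalizing them gives $\E Y(m)\ge E(q')-E(q)-o(1)$.

Each average in the definition of $Y(m)$ has variance at most $\xi(1)/(kN)$. For large $k$, Gaussian concentration therefore permits a union bound over an $\eps$-net of points $m$. With regularity, this gives $Y(m)\ge E(q')-E(q)-C\eps$ for all $m$. At most $D/\eps^2$ of the $z_i$ have a projection onto $V$ longer than $\eps$. Discarding them changes the average by at most $\eps$ if $k$ is large. Project the best remaining $z_i$ onto $V^\perp$, rescale it, and adjust $\eps$.
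\end{proof}

An \emph{$\eta$-mesh} is a sequence $0=q_0<\dots<q_D=1$ in $T$ that contains all block endpoints and has spacing at most $\eta$ inside full blocks. A \emph{chain} is a sequence $m_j=z_1+\dots+z_j$, $0\le j\le D$, where the $z_j$ are orthogonal and $|z_j|^2=q_j-q_{j-1}$. Put $V_j=\operatorname{span}(z_1,\dots,z_j)$.

Fix a mesh. We define the \emph{reference chain} recursively: $z_j$ is a sample of $z\mapsto H(m_{j-1}+z)$ on the sphere $|z|^2=q_j-q_{j-1}$ in $V_{j-1}^\perp$. Lemma~\ref{lem:extend} gives a lower bound on $H(m_j)$, and Lemma~\ref{lem:minimizer}(c) with $q=0$ gives the matching upper bound. Thus $m_j$ is a near-maximizer on its sphere, and
\begin{equation}\label{eq:chain}
H(m_j)=E(q_j)+\oP,\qquad\sup_{z\perp m_j,\ |z|\le1}|\nabla H(m_j)\cdot z|=\oP .
\end{equation}

\begin{lemma}\label{lem:compare}
Fix $0\le j\le D$ and $\Delta>0$. For $z\in V_j^\perp$, let $X(z)$ be a finite linear combination of terms $H(a+\theta z)-H(a)$ and $\nabla H(a)\cdot z$ with $a\in V_j$. Suppose the coefficients, the numbers $\theta$, and the coordinates of each $a$ in the basis $z_1,\dots,z_j$ do not depend on $N$. Let $\chi(z\cdot z')/N$ be the covariance that $X$ would have if the chain were deterministic. Then for the reference chain and every admissible $v$ on $[0,\Delta]$,
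\[
\max_{z\perp V_j,\ |z|^2=\Delta}X(z)\le\cQ_\chi(v)+\oP .
\]
\end{lemma}

\begin{proof}
The frame $(z_1,\dots,z_j)$ is uniformly distributed. Given the frame, the law $\mu$ of $\bG$ has density
\[
\frac{\de\mu}{\de\gamma}=\prod_{i\le j}\frac{\exp(N^{3/2}H(m_i))}{Z_i(\bG)},
\]
where $Z_i$ is the normalizing constant of the $i$-th sample. Each $\log Z_i$ is convex, so Lemma~\ref{lem:logconcave} applies.

The logarithm of the density is at most $2DN^{3/2}\|H\|_\infty$, and the conditional mean of $\|H\|_\infty$ does not depend on the frame. Hence $|\bar\bG|^2\le CN^{3/2}$. Let $\bar H$ be the Hamiltonian with disorder $\bar\bG$. It is invariant under $O(V_j^\perp)$. So for $a\in V_j$ and $z\perp V_j$ we have $\nabla\bar H(a)\cdot z=0$ and
\[
\bar H(a+z)-\bar H(a)=\frac1{N-j}\sum_i\big(\bar H(a+|z|e_i)-\bar H(a)\big),
\]
where $(e_i)$ is an orthonormal basis of $V_j^\perp$. Under $\gamma$, the corresponding summands for $H$ are uncorrelated with variance $O(1/N)$. The right side is thus a linear functional of $\bar\bG$ of norm $O(1/N)$, and is $O(N^{-1/4})$.

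Consequently, replacing $\bG$ by $\bG-\bar\bG$ changes $X$ by $o(1)$ uniformly. The maximum of $X$ is convex and $O(N^{-1/2})$-Lipschitz in $\bG$. Lemma~\ref{lem:logconcave}(a),(b) and Proposition~\ref{prop:parisi} finish the proof.
\end{proof}

A \emph{profile} is a continuous piecewise affine function $r:[0,1]\to\R$ with $r(0)=0$ that is affine on each gap block. The profile of $a=\sum_j\theta_jz_j\in V_D$ has slope $\theta_j$ on $[q_{j-1},q_j]$. It satisfies $r(q_j)=a\cdot m_j$ and $\int_0^1r'^2=|a|^2$.

\begin{lemma}\label{lem:span}
Fix $\theta_1,\dots,\theta_D$, and let $r$ be the profile of $a=\sum_j\theta_jz_j$. For the reference chain,
\[
H(a)=\int_0^1w(s)\,\xi''(r(s))\,r'(s)^2\,\de s+\oP .
\]
\end{lemma}

\begin{proof}
Put $a_j=\sum_{i\le j}\theta_iz_i$. On $V_{j-1}^\perp$ consider
\[
B(z)=H(m_{j-1}+z)-H(m_{j-1})-\nabla H(m_{j-1})\cdot z,\qquad Y(z)=H(a_{j-1}+\theta_jz)-H(a_{j-1}).
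\]
For a deterministic chain, $N\,\E B(z)Y(z')=\xi(r_0+\theta_ju)-\xi(r_0)-\xi'(r_0)\theta_ju$, where $u=z\cdot z'$ and $r_0=r(q_{j-1})$. Apply Lemma~\ref{lem:compare} to $B+\lambda Y$ with $v=w(q_{j-1}+\cdot)$, and evaluate at $z_j$. Since $\cQ_\chi(v)$ is affine in $\chi$,
\[
B(z_j)+\lambda Y(z_j)\le E(q_j)-E(q_{j-1})+\lambda\int_{q_{j-1}}^{q_j}w\,\xi''(r)\,r'^2+C\lambda^2+\oP .
\]
By \eqref{eq:chain}, $B(z_j)=E(q_j)-E(q_{j-1})+\oP$. Taking small $\lambda$ of both signs shows that $Y(z_j)=H(a_j)-H(a_{j-1})$ converges to the displayed integral. Now sum over $j$.
\end{proof}

\subsection{The Landscape Seen from the Chain}

For a profile $r$ and a block endpoint $s$, define
\[
\rho(s)=\int_0^sr'^2,\qquad e(s)=\int_0^sw\,\xi''(r)\,r'^2,\qquad b(s)=\xi'(\rho(s))-\sum_{\text{blocks }I\subseteq[0,s]}\beta_I .
\]
We use the formula for $\rho$ at all $s\in[0,1]$. For $I=[s_0,s_1]$, the term $\beta_I$ is
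\[
\beta_I=\frac{\big(\xi'(r(s_1))-\xi'(r(s_0))\big)^2}{\xi'(s_1)-\xi'(s_0)}\quad\text{(gap block)},\qquad
\beta_I=\int_I\frac{\xi''(r(s))^2}{\xi''(s)}\,r'(s)^2\,\de s\quad\text{(full block)}.
\]
Let $\tau\in T$ with $\rho(1)<\tau$. A \emph{trial function at $s$} is a Lipschitz admissible function $v\le w(0)$ on $[\rho(s),\tau]$. Put
\[
\cV(s;v)=e(s)+\frac12\Big(b(s)\,v(\rho(s))+\int_{\rho(s)}^\tau\Big(\xi''v+\frac1v\Big)\Big),\qquad\cV(s)=\inf_v\cV(s;v).
\]
The following deterministic statement is proved in Section~\ref{sec:rigidity}.

\begin{proposition}\label{prop:rigidity}
For every $\eps>0$ there is $c_0>0$ with the following property. If $\tau\in T$, $r$ is a profile with $\rho(1)<\tau$, and $\cV(1)\ge E(\tau)-4c_0$, then some $q\in T^\pm$ satisfies $\sup_{s\in T}|r(s)-[q]_s|\le\eps/2$.
\end{proposition}

Say that $y\in\R^N$ is \emph{$\eps$-aligned} with a chain if some $q\in T^\pm$ satisfies $|y\cdot m_j-[q]_{q_j}|\le\eps$ for all $j$.

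\begin{lemma}\label{lem:aligned}
Given $\eps>0$, take $c_0$ as above and a sufficiently fine mesh. With probability $1-o(1)$, for every mesh level $\tau$, every $y$ with $|y|^2=\tau$ that is not $\eps$-aligned with the reference chain has $H(y)\le E(\tau)-c_0$.
\end{lemma}

\begin{proof}
We may assume $\tau>0$. Write $y=a+z$ with $a=\sum_j\theta_jz_j$ and $z\perp V_D$. First fix $(\theta_j)$ such that $\rho:=|a|^2<\tau$ and $a$ is not $\eps/2$-aligned. Let $r$ be the profile of $a$, and put
\[
X_j=\xi'(r(q_j))-\xi'(r(q_{j-1})),\qquad\kappa_j=\xi'(q_j)-\xi'(q_{j-1}).
\]
By \eqref{eq:chain}, uniformly in $z$ we have $H(y)=H(a)+X(z)+\oP$, where
\[
X(z)=H(a+z)-H(a)-\sum_j\frac{X_j}{\kappa_j}\big(\nabla H(m_j)-\nabla H(m_{j-1})\big)\cdot z .
\]
For a deterministic chain, $X$ has covariance function
\[
\chi(u)=\xi(\rho+u)-\xi(\rho)-u\sum_jX_j^2/\kappa_j .
\]
We have $|r(s)-r(s')|\le\sqrt{|s-s'|}$, and $\xi''\ge w(0)^{-2}$ on full blocks. So for an $\eta$-mesh, $|\chi'(0)-b(1)|\le C\sqrt\eta$ uniformly in $r$. Lemmas~\ref{lem:compare} and~\ref{lem:span} and Proposition~\ref{prop:rigidity} give, for small $\eta$,
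\[
\max_zH(a+z)\le\cV(1)+C\sqrt\eta+\oP\le E(\tau)-2c_0+\oP .
\]
Finally, use regularity and a fine finite net of coefficient vectors $(\theta_j)$ in the region $\{\rho<\tau\}$. A net point close to the coefficients of a point that is not $\eps$-aligned is not $\eps/2$-aligned.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
It suffices to obtain errors $C\eps$. Take an $\eta$-mesh as in Lemma~\ref{lem:aligned}, with $\eta\le\eps$. Define the observable
\[
F(h,x)=\sup_{\text{chains with }m_D=x}\ \min\Big\{c_0+\min_j\big(h(m_j)-E(q_j)\big),\ \inf_y\big(E(|y|^2)-h(y)\big)\Big\}.
\]
Here $y$ ranges over points that are not $\eps$-aligned with the chain and whose squared norm is a mesh level. By \eqref{eq:chain} and Lemma~\ref{lem:aligned}, the endpoint of the reference chain has $F\ge c_0-\oP$. For each $\delta>0$, it lies in $A_\delta$ with probability $1-o(1)$.

Let $\eps'=\min(\eps,c_0/3)$. By Proposition~\ref{prop:alike}, there is $\delta>0$ such that, with probability $1-e^{-cN}$, every $x\in A_\delta$ has $F(H,x)>c_0-\eps'$. Choose a witnessing chain $(m_j^x)$ for each $x$. Then $H(m_j^x)>E(q_j)-\eps'$. On the other hand, a point at level $q_j$ that is not $\eps$-aligned with this chain has energy below $E(q_j)-2\eps'$. Therefore every node of every chosen chain is $\eps$-aligned with every chosen chain.

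Alignment of $y$ with the chain of $x$, at $j=D$, gives (a). In general, if $y'$ is $\eps$-aligned with the chain of $x$, then $|y'\cdot m_i^x-[y'\cdot x]_{q_i}|\le2\eps$. Using this twice,
\[
m_i^x\cdot m_j^y=[x\cdot m_j^y]_{q_i}+O(\eps)=\big[[x\cdot y]_{q_j}\big]_{q_i}+O(\eps).
\]
Set $m_s(x)=m_j^x$, where $q_j$ is a mesh level nearest to $s$. This gives (b) and (c). For (d), take $x'=x$ if $q_j=1$. Otherwise apply Lemma~\ref{lem:extend} with $m=m_j^x$, $q'=1$ and $V=\operatorname{span}(m,x)$. The point $x'=m+z$ has $x\cdot x'=q_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ultra}]
Apply Theorem~\ref{thm:tree} with a small tolerance $\eps_1$. Choose $s\in T$ within $\eps_1$ of $\min(|x\cdot y|,|x\cdot z|)$. By (b), each of $m_s(y)$ and $m_s(z)$ is within $C\sqrt{\eps_1}$ of $\pm m_s(x)$. Hence $|y\cdot z|+\eps_1\ge|m_s(y)\cdot m_s(z)|\ge s-C\sqrt{\eps_1}$.
\end{proof}

\section{The Deterministic Inequality}\label{sec:rigidity}

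We prove Proposition~\ref{prop:rigidity} by showing that $\cV$ does not increase across a block, and then finding when the decrease can vanish. For $s,t\ge0$ and $u^2\le st$, Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
|\xi''(u)|\le\xi''(|u|)\le\xi''(\sqrt{st})\le\sqrt{\xi''(s)\xi''(t)} .
\end{equation}
Define $\fc(s,u,t)=\sqrt{\xi''(s)\xi''(t)}-\xi''(u)\ge0$. Since $\xi''$ is not constant, the equality cases in \eqref{eq:CS} give the following.

\begin{lemma}\label{lem:equality}
Suppose $t>0$, $\xi''(s)>0$ and $\fc(s,u,t)=0$. Then $u>0$ unless $\xi$ is even, and $s=t=|u|$ unless $\xi$ is a monomial.
\end{lemma}

Every profile satisfies $r(s)^2\le s\rho(s)$. By \eqref{eq:CS} and Cauchy--Schwarz, $\beta_I\le\xi'(\rho(s_1))-\xi'(\rho(s_0))$ for both kinds of block. Thus $b\ge0$. Below, $I=[s_0,s_1]$ is a block, $r_i=r(s_i)$ and $\rho_i=\rho(s_i)$.

\subsection{Full Blocks}

\begin{lemma}\label{lem:full}
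Let $I$ be a full block and $v$ a trial function at $s_0$. Put $a(s)=w(s)\xi''(r(s))$. Then
\[
\cV(s_1;v)\le\cV(s_0;v)-\frac12\int_I\Big\{\big(v(\rho)-v(\rho_1)\big)\big(\xi''(\rho)-a^2\big)+\frac{(1-v(\rho)a)^2}{v(\rho)}\Big\}\,\de\rho(s),
\]
and both terms in the integrand are non-negative.
\end{lemma}

\begin{proof}
Across $I$, the quantity $e$ increases by $\int a\,\de\rho$, and $b$ increases by $\int(\xi''(\rho)-a^2)\,\de\rho$. Write $W=v(\rho_1)$. Since $b(s_0)W\le b(s_0)v(\rho_0)$,
\[
2\cV(s_1;v)-2\cV(s_0;v)\le\int_I\Big(2a-Wa^2-(v(\rho)-W)\xi''(\rho)-\frac1{v(\rho)}\Big)\de\rho .
\]
This rearranges to the claim. Finally, $a^2=\xi''(r)^2/\xi''(s)\le\xi''(\rho)$ by \eqref{eq:CS}.
\end{proof}

\subsection{Gap Blocks}

Let $I$ be a gap block, on which $w$ has slope $-\zeta<0$. Write
\[
\Delta=s_1-s_0,\quad w_i=w(s_i),\quad\kappa=\frac{\Delta}{w_0w_1},\quad r_1-r_0=\varsigma\ell\ \ (\varsigma=\pm1,\ \ell\ge0),\quad\theta=\ell/\Delta .
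\]
Then $\rho_1=\rho_0+\theta^2\Delta$. Also $\beta_I=X^2/\kappa$, where $X=\int_0^\ell\xi''(r_0+\varsigma R)\,\de R$.

Given a trial function $v$ at $s_0$, a level $t_1\in[\rho_1,\tau]$ and $0<W\le v(t_1)$, we try at $s_1$ the function
\[
v_1(t)=v(\max(t,t_1))-v(t_1)+W .
\]
It is a trial function whenever it is positive. Using $b(s_0)\ge0$, direct substitution gives
\begin{equation}\label{eq:step}
\cV(s_1;v_1)-\cV(s_0;v)\le\tfrac12S(t_1,W)+\mathrm{err},
\end{equation}
where
\[
S(t_1,W)=2\int_0^\ell(\theta w_0-\zeta R)\,\xi''(r_0+\varsigma R)\,\de R-\frac{WX^2}\kappa+\frac{t_1-\rho_1}W-\int_{\rho_0}^{t_1}\Big((v-W)\xi''+\frac1v\Big)\de t .
\]
The term $\mathrm{err}$ is the change in the integral over $[t_1,\tau]$. It vanishes if $W=v(t_1)$ or $t_1=\tau$. For fixed $v$ and $W=v(t_1)-\eta$, it is $O(\eta)$ uniformly in $t_1$.

Let $\fc_I(u)$ be the minimum of $\fc(s,u,t)$ over $s\in I$ and $t\in[0,1]$ with $u^2\le st$. This function is non-negative and lower semicontinuous.

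\begin{lemma}\label{lem:gap}
For every trial function $v$ at $s_0$,
\[
\cV(s_1)\le\cV(s_0;v)-\zeta\int_0^\ell(\ell-R)\,\fc_I(r_0+\varsigma R)\,\de R .
\]
\end{lemma}

\begin{proof}
If $\ell=0$, keep $v$. Otherwise we match the levels $t\in[\rho_0,t_1]$ with levels $s\in I$, and apply \eqref{eq:CS} along the matching. Dots denote derivatives in $t$.

\medskip\noindent\emph{Step 1: the matching.}
For $\rho_0<t_1\le\tau$ and $0\le W<v(t_1)$, define on $[\rho_0,t_1]$
\[
\nu=1-\frac Wv,\qquad P(t)=P_1+\zeta\int_t^{t_1}\nu(2-\nu),\qquad\omega(t)=w_0\exp\Big(-\zeta\int_{\rho_0}^t\frac{\nu^2}P\Big).
\]
The function $\nu$ is bounded away from zero. So $\int_{\rho_0}^{t_1}\nu^2/P$ decreases strictly from $\infty$ to $0$ as $P_1$ runs over $(0,\infty)$. Choose the unique $P_1$ with $\omega(t_1)=w_1$. It depends continuously on $(t_1,W)$. Define $s(t)\in I$ by $w(s(t))=\omega(t)$, and put
\[
J=\sqrt{P\omega},\qquad R(t)=\int_{\rho_0}^t\frac{\nu\omega}J,\qquad u(t)=r_0+\varsigma R(t).
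\]
Differentiation gives
\begin{equation}\label{eq:ode}
\dot s=\frac{\nu^2\omega}P=\dot R^2,\qquad\frac{\de}{\de t}(P\omega)=-2\zeta\nu\omega,\qquad\dot J=-\zeta\dot R .
\end{equation}
The matrix $\left(\begin{smallmatrix}s&u\\u&t\end{smallmatrix}\right)$ starts positive semidefinite and has positive semidefinite derivative. Hence $u^2\le st$ throughout.

Fix a small $\eta>0$. Let $t_1$ increase from $\rho_0$ to $\tau$ with $W=v(t_1)-\eta$, and then let $W$ decrease to $0$. By Cauchy--Schwarz,
\[
R(t_1)^2\le\Delta\,(t_1-\rho_0),
\]
so $R(t_1)$ starts at $0$. At the end $\nu\equiv1$ and $\omega/P$ is constant, so equality holds and $R(\tau)^2=\Delta(\tau-\rho_0)>\ell^2$. We can therefore choose parameters on this path with $W>0$ and $R(t_1)=\ell$. The same inequality shows that $t_1\ge\rho_1$.

By \eqref{eq:ode}, $J=\theta w_0-\zeta R-\lambda$ for a constant $\lambda$. Since $J(t_1)>0$, we have $J\ge\zeta(\ell-R)$. Evaluating $P=J^2/\omega$ at the two endpoints gives
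\begin{equation}\label{eq:balance}
\int_{\rho_0}^{t_1}\nu(2-\nu)\,\de t=\frac1\zeta\Big(\frac{(\theta w_0-\lambda)^2}{w_0}-\frac{(\theta w_1-\lambda)^2}{w_1}\Big)=\theta^2\Delta-\lambda^2\kappa .
\end{equation}

\medskip\noindent\emph{Step 2: a convex weight.}
We claim that $\psi=P\omega/(v-W)$ is convex as a function of $s\in I$. Let $\bar\zeta=-\dot v$, which is non-decreasing, and let $Y=P/(\nu^2v)$. From \eqref{eq:ode} and $\dot\nu=-(1-\nu)\bar\zeta/v$ we find
\[
\frac{\de\psi}{\de s}=-2\zeta Y+\bar\zeta Y^2,\qquad\dot Y=\frac{2-\nu}{\nu v}\,(\bar\zeta Y-\zeta).
\]
Consequently, as measures,
\[
\de\Big(\frac{\de\psi}{\de s}\Big)=\frac{2(2-\nu)}{\nu v}(\bar\zeta Y-\zeta)^2\,\de t+Y^2\,\de\bar\zeta\ \ge0 .
\]
This proves the claim. Now $g\ge0$, and $g=g'=0$ at the endpoints of $I$. Two integrations by parts give $\int_I\psi g''\ge0$. Since $g''=w^{-2}-\xi''$ and $\psi\dot s=\nu\omega^2/v$, this says
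\begin{equation}\label{eq:convex}
\int_{\rho_0}^{t_1}\frac{\nu\omega^2}v\,\xi''(s(t))\,\de t\le\int_{\rho_0}^{t_1}\frac\nu v\,\de t .
\end{equation}

\medskip\noindent\emph{Step 3: the estimate.}
We have $-WX^2/\kappa\le-2\lambda X+\lambda^2\kappa/W$, as well as $J\dot R=\nu\omega$ and $v-W=\nu v$. Therefore
\[
S\le\int_{\rho_0}^{t_1}\Big(2\nu\omega\,\xi''(u)-\nu v\,\xi''(t)-\frac1v\Big)\de t+\frac{\lambda^2\kappa+t_1-\rho_1}W .
\]
By the arithmetic--geometric mean inequality,
\[
2\omega\,\xi''(u)\le v\,\xi''(t)+\frac{\omega^2}v\,\xi''(s)-2\omega\,\fc(s,u,t).
\]
Insert this, apply \eqref{eq:convex}, and use $(\nu-1)/v=-(1-\nu)^2/W$. We obtain
\[
S\le-2\int J\,\fc(s,u,t)\,\de R+\frac1W\Big(\int_{\rho_0}^{t_1}\nu(2-\nu)\,\de t+\lambda^2\kappa-\theta^2\Delta\Big).
\]
The last bracket vanishes by \eqref{eq:balance}. Use $J\ge\zeta(\ell-R)$ and $\fc\ge\fc_I$ in \eqref{eq:step}, and let $\eta\to0$.
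\end{proof}

One more estimate excludes a point that follows the chain and then branches off inside a gap.

\begin{lemma}\label{lem:inside}
If $r_0=\rho_0=s_0<r_1<s_1\le\tau$ and $v=w$, then $S(r_1,w(r_1))\le-\zeta g(r_1)<0$.
\end{lemma}

\begin{proof}
Note that $r_1-\rho_1=\ell(1-\theta)>0$. Put $W=w(r_1)$ and $B=\int_{s_0}^{r_1}(\xi'(u)-\xi'(s_0))\,\de u$. Integration by parts gives
\[
S=2\theta w_1X-\frac{WX^2}\kappa+\frac{\ell(1-\theta)}W+\zeta B-\int_{s_0}^{r_1}\frac{\de u}{w(u)} .
\]
Maximizing over $X$ bounds the first three terms by $\frac\ell W(\theta w_1/w_0+1-\theta)=\ell/w_0$. Hence
\[
S\le\zeta\int_{s_0}^{r_1}\Big(\xi'(u)-\xi'(s_0)-\frac{u-s_0}{w_0w(u)}\Big)\de u=-\zeta\int_{s_0}^{r_1}g'(u)\,\de u=-\zeta g(r_1).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rigidity}}

Consider profiles $r^n$ and levels $\tau^n\in T$ with $\cV^n(1)\ge E(\tau^n)-o(1)$. Superscripts mark the associated quantities. The profiles are uniformly $1/2$-H\"older. Passing to a subsequence, we may assume that $r^n\to r$ uniformly and $\tau^n\to\tau\in T$. It suffices to show that $r(s)=[q]_s$ on $T$ for some $q\in T^\pm$. We pass to further subsequences as needed.

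Call a block endpoint $s$ \emph{good} if there is $q\in T^\pm$ with $|q|\le s$ such that
\[
r(s')=[q]_{s'}\ \text{ for }s'\in T\cap[0,s],\qquad\rho^n(s)\to|q|,\qquad b^n(s)\to0,\qquad e^n(s)\to E(|q|).
\]
The endpoint $0$ is good. Suppose $s_0$ is good, and let $I=[s_0,s_1]$ be the next block. Then $\cV^n(s_0;w)\to E(\tau)$. Lemmas~\ref{lem:full} and~\ref{lem:gap}, applied to the later blocks, give $\cV^n(s_1)\ge\cV^n(1)$. So
\begin{equation}\label{eq:noloss}
\limsup_{n\to\infty}\big(\cV^n(s_0;w)-\cV^n(s_1)\big)\le0 .
\end{equation}
We show that $s_1$ is good. Let $r_i$ and $\rho_i$ now denote limiting values. If $\rho_1=\rho_0$, then $r$ is constant on $I$ and the increments of $b^n$ and $e^n$ tend to zero, so $s_1$ is good. Assume $\rho_1>\rho_0$.

\medskip\noindent\emph{Full block.}
Parametrize the curves $(s,r^n(s),\rho^n(s))$, $s\in I$, by $s+\rho^n(s)$. They are uniformly Lipschitz, so a subsequence converges to a curve $(s,u,t)$. Along it $s$ and $t$ are non-decreasing, and $u$ is constant wherever $t$ is. The integrals in Lemma~\ref{lem:full}, with $v=w$, converge to the integral along this curve. That integral vanishes by \eqref{eq:noloss}.

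Since $w$ is strictly decreasing, for almost every $t\in(\rho_0,\rho_1)$ we get $a^2=\xi''(t)$ and $a>0$. In other words, $\fc(s,u,t)=0$. A model with a full block is not a monomial, so Lemma~\ref{lem:equality} gives $s=t=|u|$, with $u>0$ unless $\xi$ is even. As $\rho_0\le s_0$, this forces $\rho_0=s_0$ and $\rho_1\in I$. Thus $r(s)=\pm\min(s,\rho_1)$ on $I$, with constant sign by continuity. The increment of $b^n$ tends to zero. That of $e^n$ tends to $\int_{s_0}^{\rho_1}w\xi''=E(\rho_1)-E(s_0)$. So $s_1$ is good.

\medskip\noindent\emph{Gap block.}
Here $r_1\ne r_0$. By \eqref{eq:noloss}, Lemma~\ref{lem:gap} and Fatou's lemma, $\fc_I$ vanishes almost everywhere between $r_0$ and $r_1$. By Lemma~\ref{lem:equality}, the non-zero roots of $\fc_I$ lie in $I$, or in $-I$ if $\xi$ is even. (For a monomial, $I=[0,1]$ by Lemma~\ref{lem:minimizer}(d).) Recall that $|r_0|=\rho_0\le s_0$. After replacing $r^n$ by $-r^n$ if necessary in the even case, we conclude that
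\[
r_0=\rho_0=s_0<r_1\le s_1 .
\]
Since $\tau^n\in T$ and $\tau\ge\rho_1>s_0$, we have $\tau^n\ge s_1$ for large $n$. If $r_1<s_1$, apply \eqref{eq:step} to $r^n$ with $v=w$, $t_1=r_1$ and $W=w(r_1)$. Continuity of $S$ and Lemma~\ref{lem:inside} then contradict \eqref{eq:noloss}. So $r_1=s_1$, and $r(s)=s$ on $I$. The definitions of $\rho$, $b$ and $e$ show that $s_1$ is good.

By induction the endpoint $1$ is good, which completes the proof.\qed

\section{Topology of the Near-Ground States}

Define
\[
U(m)=H(m)+\int_{|m|^2}^1\sqrt{\xi''(q)}\,\de q .
\]
This is the energy that Hessian ascent \cite{Sub21} guarantees on $\cS$ when started from $m$. We first show that the ascent can be run continuously over a family of starting points.

\begin{lemma}\label{lem:push}
For every $\eps>0$ there is $c>0$ such that the following holds with probability $1-e^{-cN}$. Let $f$ be a continuous map from a finite simplicial complex $K$ of dimension at most $cN$ to the closed unit ball. Then there is a continuous $\hat f:K\to\cS$ with $H(\hat f)\ge U(f)-\eps$ everywhere, and $|\hat f-f|\le\eps$ wherever $|f|=1$.
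\end{lemma}

\begin{proof}
Assume that $H$ is regular and that Lemma~\ref{lem:hessian} holds with tolerance $\eps/2$. Choose a large integer $n$, then a large $\Lambda$ and a small $\eta$. For $|m|\le2$ let
\[
M(m)=\nabla^2H(m)-2\sqrt{\xi''(|m|^2)}\,I_N-\Lambda\big(mm^\top+\nabla H(m)\nabla H(m)^\top\big).
\]
Let $\Pi(m)$ be the positive part of $M(m)+\eps I_N$. By interlacing, it has at least $d=\lceil\alpha N\rceil-2$ eigenvalues above $\eps/2$. The function $\sqrt{\xi''(|m|^2)}$ is $C$-Lipschitz in $m$, so $\Pi$ is Lipschitz for fixed $N$.

A unit vector $e$ in the range of $\Pi(m)$ satisfies $e^\top M(m)e\ge-\eps$. In particular $|e\cdot m|+|e\cdot\nabla H(m)|\le C\Lambda^{-1/2}$. For $|m|\le3/2$ and $0\le\ell\le1/2$, Taylor expansion gives
\begin{equation}\label{eq:ascent}
U(m+\ell e)\ge U(m)-\tfrac\eps2\ell^2-C\ell^3-C\Lambda^{-1/2},\qquad|m+\ell e|^2=|m|^2+\ell^2+O(\Lambda^{-1/2}).
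\end{equation}

Choose a piecewise affine $f_0$ within $2\eta$ of $f$ with $|f_0|\le1-\eta$. Then $\ell=\sqrt{(1-|f_0|^2)/n}$ is Lipschitz on $K$. Suppose a Lipschitz map $f_i$ has been constructed and $\dim K<d$. We claim that some vector $y$ has $\Pi(f_i(\theta))y\ne0$ for all $\theta\in K$. Keep $N$ fixed, draw $y$ uniformly from the unit ball, and take a $\varrho$-net of $K$ of size $O(\varrho^{-\dim K})$. A zero anywhere forces $|\Pi(f_i)y|=O(\varrho)$ at some net point. This has probability $O(\varrho^{\,d-\dim K})$, which tends to zero with $\varrho$. So the claim holds, and
\[
f_{i+1}=f_i+\ell\,\frac{\Pi(f_i)y}{|\Pi(f_i)y|}
\]
is again Lipschitz.

By \eqref{eq:ascent}, all iterates have norm at most $3/2$, and
\[
|f_n|^2=1+O(n\Lambda^{-1/2}),\qquad U(f_n)\ge U(f_0)-\tfrac\eps2-Cn^{-1/2}-Cn\Lambda^{-1/2}.
\]
Where $|f|=1$ we also have $|f_n-f_0|\le n\ell\le2\sqrt{n\eta}$. Take $\hat f=f_n/|f_n|$ and $c<\alpha$.
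\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:topology}]
Apply Theorem~\ref{thm:tree} with a small tolerance $\eps_1$, and assume $H$ is regular. If $q_*>0$ and $x\sim y$, then $x\cdot y\ge q_*-\eps_1$ by part (a) of that theorem. Its part (b) then gives
\begin{equation}\label{eq:root}
|m_{q_*}(x)-m_{q_*}(y)|\le C\sqrt{\eps_1}.
\end{equation}
This also holds for $q_*=0$. If $q_*>0$ and $y\sim x\sim z$, then $m_{q_*}(y)\cdot m_{q_*}(z)\ge q_*-C\sqrt{\eps_1}$, so $y\cdot z>\bar q$. Thus $\sim$ is an equivalence relation. Distinct clusters are at distance at least $\sqrt{2(1-\bar q)}$. This proves (a), and shows that clusters are compact.

Let $\mathcal C$ be a cluster. For $s\in[q_*,1]$ we have $E(s)+\int_s^1\sqrt{\xi''}=\GS$, by Lemma~\ref{lem:minimizer}(b). Hence $U(m_s(x))\ge\GS-C\eps_1$. Moreover, Theorem~\ref{thm:tree}(b) gives
\[
|m_s(x)-m_t(y)|^2\le7\eps_1\qquad\text{whenever }|s-t|\le\eps_1\text{ and }x\cdot y\ge1-\eps_1 .
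\]
Averaging with a fine partition of unity on $\mathcal C\times[q_*,1]$ yields a continuous map $\Gamma$ into the unit ball with $|\Gamma(x,s)-m_s(x)|\le C\sqrt{\eps_1}$. At $s=1$ it is close to the inclusion. At $s=q_*$ it is close to a constant, by \eqref{eq:root}. Adding short straight segments at both ends gives a contraction of $\mathcal C$ inside
\[
\{m:|m|\le1,\ U(m)\ge\GS-C\sqrt{\eps_1}\}.
\]

Any continuous $f:K\to\mathcal C$ therefore extends to a map from the cone over $K$ into this set. Apply Lemma~\ref{lem:push} to the extension, with tolerance $\eps_1$. We obtain a map from the cone into $A_{C\sqrt{\eps_1}}$ whose restriction to $K$ is within $\eps_1$ of $f$. Short geodesics join that restriction to $f$. For small $\eps_1$, the whole null-homotopy lies in $A_\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diameter}]
Each component of $A_\delta$ lies in one cluster, so Theorem~\ref{thm:tree}(a) gives the upper bound. For the lower bound, choose $\delta'$ so that each cluster of $A_{\delta'}$ is connected within $A_\delta$. Let $x$ be a global maximizer. By Theorem~\ref{thm:tree}(d), there is $x'\in A_{\delta'}$ with $x\cdot x'$ as close to $q_*$ as we wish, and then $x'\sim x$. If $\xi$ is even and $q_*=0$, take $x'=-x$ instead.
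\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order-one}]
Let $B$ be the set in question, and put $d(x,y)=1-|x\cdot y|$. Let $H'$ be an independent copy of $H$, and let $t=L/N$. Then
\[
\max_{\cS}\big(\sqrt{1-t}\,H+\sqrt t\,H'\big)\ge\sqrt{1-t}\,\big(\max_{\cS}H-t\big)+\sqrt t\,\max_BH' .
\]
Taking expectations gives $\E\max_B\sqrt N H'\le C\sqrt L$. The squared canonical distance of $\sqrt NH'$ is at least $2\xi(1)d$. Fix $\eps\in(0,1/4)$, and let $M$ be the largest size of a subset of $B$ with all pairwise values of $d$ above $\eps$. Sudakov's inequality, applied conditionally on $H$, gives $\E\sqrt{\log M}\le C\sqrt{L/\eps}$. So $M$ is tight as $N\to\infty$.

The set $B$ is covered by $M$ closed sets $\{d(\cdot,x_i)\le\eps\}$ with $x_i\in B$. Two points $x,y$ of one component are therefore linked by at most $2M$ steps in $B$, each with $d\le\eps$. For every $\delta>0$ we have $B\subseteq A_\delta$ with high probability. So Corollary~\ref{cor:ultra} gives the ultrametric inequality for $d$ on $B$, with a uniform error $\oP$. Applying it along the steps,
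\[
d(x,y)\le\eps+2M\cdot\oP=\eps+\oP .
\]
With high probability, then, $|x\cdot y|\ge1-2\eps$ for all $x,y$ in a common component. By connectedness the overlap cannot change sign there, so each component has diameter at most $2\sqrt\eps$.
\end{proof}

\small
\begin{thebibliography}{CDD13}

\bibitem[AC18]{AC18} A.~Auffinger and W.-K. Chen. On the energy landscape of spherical spin glasses. \emph{Adv. Math.} 330, 2018.

\bibitem[AZ22]{AZ22} A.~Auffinger and Y.~Zhou. The spherical $p+s$ spin glass at zero temperature. Preprint, 2022.

\bibitem[BM26]{BM26} J.~Boursier and J.-C. Mourrat. Free energy of non-convex multi-species Ising spin glasses with external fields. arXiv:2610.18350.

\bibitem[BSZ20]{BSZ20} G.~Ben Arous, E.~Subag, and O.~Zeitouni. Geometry and temperature chaos in mixed spherical spin glasses at low temperature: the perturbative regime. \emph{Comm. Pure Appl. Math.} 73, 2020.

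\bibitem[CDD13]{CDD13} S.~Chatterjee, A.~Dembo, and J.~Ding. On level sets of Gaussian fields. Preprint, 2013.

\bibitem[CK94]{CK94} L.~Cugliandolo and J.~Kurchan. On the out-of-equilibrium relaxation of the Sherrington--Kirkpatrick model. \emph{J. Phys. A} 27, 1994.

\bibitem[CS17]{CS17} W.-K. Chen and A.~Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. \emph{Comm. Math. Phys.} 350, 2017.

\bibitem[CS21]{CSl21} S.~Chatterjee and L.~Sloman. Average Gromov hyperbolicity and the Parisi ansatz. \emph{Adv. Math.} 376, 2021.

\bibitem[DS24]{DS24} A.~Dembo and E.~Subag. Disordered Gibbs measures and Gaussian conditioning. Preprint, 2024.

\bibitem[EA26]{EA26} The local overlap law for the Edwards--Anderson model in high dimension. arXiv:2612.47098.

\bibitem[FPV92]{FPV92} S.~Franz, G.~Parisi, and M.~Virasoro. Free-energy cost for ultrametricity violations in spin glasses. \emph{Europhys. Lett.} 17, 1992.

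\bibitem[Har04]{Har04} G.~Harg\'e. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields} 130, 2004.

\bibitem[HS23]{HS23} B.~Huang and M.~Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495.

\bibitem[Jag17]{Jag17} A.~Jagannath. Approximate ultrametricity for random measures and applications to spin glasses. \emph{Comm. Pure Appl. Math.} 70, 2017.

\bibitem[JT17]{JT17} A.~Jagannath and I.~Tobasco. Low temperature asymptotics of spherical mean field spin glasses. \emph{Comm. Math. Phys.} 352, 2017.

\bibitem[JT18]{JT18} A.~Jagannath and I.~Tobasco. Bounds on the complexity of replica symmetry breaking for spherical spin glasses. \emph{Proc. Amer. Math. Soc.} 146, 2018.

\bibitem[KD23]{KD23} J.~Kent-Dobias. Arrangement of nearby minima and saddles in the mixed spherical energy landscapes. arXiv:2306.12779.

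\bibitem[Led01]{Led01} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem[OAI26]{OAI26} OpenAI. Stretched-exponential barriers for typical SK initial states; and A typical-start upper bound for low-temperature SK Glauber dynamics. Preprints, github.com/openai/math, 2026.

\bibitem[Pan13]{Pan13} D.~Panchenko. The Parisi ultrametricity conjecture. \emph{Ann. of Math.} 177, 2013.

\bibitem[PT07]{PT07} D.~Panchenko and M.~Talagrand. On the overlap in the multiple spherical SK models. \emph{Ann. Probab.} 35, 2007.

\bibitem[Sel24]{Sel24} M.~Sellke. On marginal stability in low temperature spherical spin glasses. arXiv:2409.15728.

\bibitem[Sub21]{Sub21} E.~Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.} 74, 2021.

\bibitem[Sub24]{Sub24} E.~Subag. Free energy landscapes in spherical spin glasses. \emph{Duke Math. J.} 173, 2024.

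\end{thebibliography}

\end{document}
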